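# Fragmentation Is Necessary for Small Dynamical Lie Algebras Beyond Free Fermions

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard trainability guarantees for deep quantum neural networks require a dynamical Lie algebra of polynomial dimension. Hilbert space fragmentation was recently proposed as a source of small algebras, and we ask whether it is the only source other than free fermions. We prove that it is, for every translation-invariant family of independently tunable local gates on a lattice. If the Lie algebra grows subexponentially in the side length, then either the model is free-fermionic or every sector is an exponentially small fraction of the Hilbert space. For chains, we also prove a nearly tight trade-off between the relative dimension of a single sector and the dimension of the Lie algebra acting on it. Finally, we construct fragmented chains that are not free-fermionic and whose Lie algebras grow polynomially, with arbitrarily large degree. The generators need not be Pauli strings, and no thermalization hypothesis is used.

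## 1 Introduction

A deep quantum neural network (QNN) is governed by its *dynamical Lie algebra*, the span of its gate generators and their nested commutators. The dimension of this algebra controls the onset of barren plateaus (Ragone et al., 2024; Fontana et al., 2024) and of overparameterization (Larocca et al., 2023). Local gates usually generate an exponentially large algebra, so the exceptions are of special interest. Free fermions are the best known. The other polynomial-size examples in common use have global generators, such as permutation-invariant ones, or are restricted to a few-particle subspace (see Bärligea et al., 2026).

Mints & Anschuetz (2025) proposed a different mechanism. In a system with *Hilbert space fragmentation*, local generators split the state space into exponentially many invariant subspaces. Assuming eigenstate thermalization, they derived trainability guarantees for classifying those of polynomial dimension. In this work, we ask the converse question: **if local gates generate a small algebra and are not free-fermionic, must the system be fragmented?** We show that for translation-invariant models the answer is yes, and that the fragmentation must be strong.

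The closest earlier results concern generators that are Pauli strings. Wiersema et al. (2024) classified the translation-invariant 2-local qubit chains of this kind and found linear, quadratic or exponential growth. Aguilar et al. (2024) classified all Pauli Lie algebras, and Gargiulo et al. (2026) refined that classification along with the free-fermion criterion of Chapman & Flammia (2020). These works rely on the fact that Pauli strings commute or anticommute. For general gates, Lastres et al. (2024) characterize non-universality through conserved superoperators, but we know of no earlier growth theorem at that level of generality. Our representation-theoretic step extends arguments about operators with few eigenvalues (Zarhin, 1986; Freedman et al., 2002; Larsen et al., 2005). The main new ingredient is a link between those arguments and the sizes of the sectors.

Section 2 sets up the problem. Section 3 states our results and the lemmas leading to them, Section 4 draws consequences for QNN design, and Section 5 concludes. The proofs are in the appendices.

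## 2 Preliminaries

### 2.1 Local Models and Their Sectors

Place a qudit $\mathbb C^d$ at each point of $\mathbb Z^D$. A *model* is a finite set of Hermitian operators on the cube $\{0,\dots,R-1\}^D$. A *generator* is a translate of one of them. Its *position* is the translation vector, and its *support* is the translated cube. Each generator has at most
$$q=d^{R^D}$$
distinct eigenvalues. All constants below may depend on the model.

The generators of a box $B$ are those supported inside it. They generate a unital associative algebra $\mathcal A_B$, and the operators $\mathrm ih$ generate a real Lie algebra $\mathfrak g_B$. For $B=\{1,\dots,L\}^D$ we write $\mathcal A_L$ and $\mathfrak g_L$. The Hilbert space of this box decomposes as (Moudgalya & Motrunich, 2022)
$$\mathcal H=\bigoplus_{\lambda=1}^{\Lambda}K_\lambda\otimes\mathbb C^{N'_\lambda}.$$
The *Krylov subspaces* $K_\lambda$ are inequivalent irreducible representations of $\mathcal A_L$, and hence of $\mathfrak g_L$. We call the $\lambda$th summand a *sector*. Its *relative dimension* is
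$$\mu_\lambda=\frac{N'_\lambda\dim K_\lambda}{\dim\mathcal H}.$$
We write $\mathfrak g^\lambda$ for the image of $\mathfrak g_L$ in $\operatorname{End}(K_\lambda)$.

**Definition 1 (Strong Fragmentation).** A model is *strongly fragmented* if there is $c>0$ such that $\max_\lambda\mu_\lambda\le e^{-cL^D}$ for all large $L$.

This adapts the terminology of Sala et al. (2020), and it implies $\Lambda\ge e^{cL^D}$. As in the commutant framework, extensively many local conserved quantities count as a form of fragmentation.

### 2.2 Free-Fermionic Models

By a Majorana operator we mean any real linear combination of the standard Majorana operators of a Fock space.

**Definition 2 (Free-Fermionic Model).** A model is *free-fermionic* if there is a constant $C$ with the following property. For every $L$ and every Krylov subspace $K$, there is an isometry $T$ from $K$ into a fermionic Fock space such that each generator $h$ satisfies
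$$Th|_K=Q_hT,$$
where $Q_h$ is a constant plus a Hermitian quadratic form in at most $C$ Majorana operators.

Matchgates and decoupled qudits are examples. The uniform bound $C$ is what makes the definition restrictive. The $Q_h$ together involve only $O(L^D)$ Majorana operators, so every sector of a free-fermionic model satisfies
$$\dim\mathfrak g^\lambda=O(L^{2D}).\tag{1}$$

### 2.3 Trainability Conditions

We consider QNNs built from gates $e^{\mathrm i\theta h}$ with independent parameters. Two known results explain why one wants $\dim\mathfrak g_L$, or at least $\dim\mathfrak g^\lambda$, to be polynomial. Neither is used in our proofs.

1. **Barren plateaus.** For a deep circuit and an observable in $\mathrm i\mathfrak g_L$, the loss variance is a sum over simple ideals, with each term divided by the dimension of the ideal (Ragone et al., 2024; Fontana et al., 2024).
2. **Overparameterization.** The rank of the quantum Fisher information matrix is at most the dimension of the Lie algebra on the subspace containing the data (Larocca et al., 2023).

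**Remark.** Mints & Anschuetz (2025) ask for a small associative algebra, if necessary after restricting to some sectors. On a lattice that restriction is unavoidable: disjoint translates of one nonscalar generator already give $\dim\mathcal A_L\ge2^{\lfloor L/R\rfloor^D}$. Asking for a small Lie algebra is weaker, and it can succeed on the whole space.

## 3 Main Results

### 3.1 The Factors of a Krylov Subspace

The algebra $\mathfrak g_B$ is the direct sum of its center and of compact simple ideals. Every Krylov subspace is therefore a tensor product
$$K=\bigotimes_\alpha V_\alpha,$$
where the $V_\alpha$ are nontrivial irreducible representations of distinct simple ideals, and the center acts by scalars. We call the $V_\alpha$ the *factors* of $K$.

A generator $h$ *drives* a simple ideal $\mathfrak s$, and any factor belonging to $\mathfrak s$, if $\mathrm ih$ has a nonzero component in $\mathfrak s$. If $V$ is a representation of a sum of simple ideals, then $h^V$ denotes the action of the corresponding components of $h$. The map $h\mapsto h^V$ preserves commutators, and $h^V$ is traceless.

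**Lemma 1.**

(a) *A generator drives at most $q-1$ factors of a given Krylov subspace, and has at most $q$ distinct eigenvalues on each.*

(b) *The generators driving a simple ideal $\mathfrak s$ are connected under overlap of supports. If there are $r$ of them, then $\dim\mathfrak s\le\dim\mathfrak g_{Rr}$.*

To measure how far an ideal is from being free-fermionic, we define
$$\rho_{\mathfrak s}(h)=\min_{W,\,c}\operatorname{rank}(h^W-c),\qquad\rho(\mathfrak s)=\max_h\rho_{\mathfrak s}(h).$$
Here $W$ ranges over all nontrivial irreducible representations of $\mathfrak s$, $c$ over the reals, and $h$ over the generators. Note that $\rho_{\mathfrak s}(h)>0$ exactly when $h$ drives $\mathfrak s$. The adjoint representation shows that $\rho(\mathfrak s)\le\dim\mathfrak s$.

This quantity cannot decrease when the system is enlarged.

**Lemma 2.** *Let $B\subseteq B'$. Suppose a simple ideal $\mathfrak s_0$ of $\mathfrak g_B$ has nonzero projection onto a simple ideal $\mathfrak s$ of $\mathfrak g_{B'}$. Then $\rho_{\mathfrak s}(h)\ge\rho_{\mathfrak s_0}(h)$ for every generator $h$ of $B$.*

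Set $\rho_0=\max(4q,248)$. We call an ideal, and any factor belonging to it, *heavy* if $\rho(\mathfrak s)>\rho_0$.

**Lemma 3.**

(a) *A heavy factor $V$ with ideal $\mathfrak s$ satisfies $\dim V\le(\dim\mathfrak s)^q$.*

(b) *If $\rho(\mathfrak s)$ is bounded over all $L$ and all simple ideals of $\mathfrak g_L$, then the model is free-fermionic.*

### 3.2 Necessity of Fragmentation

We now give two reasons why a sector can have small relative dimension. The first is that many generators drive a small space.

**Lemma 4.** *There is $\kappa>0$ with the following property. Let $V$ be the tensor product of some factors of $K_\lambda$, and let $S$ be the set of generators driving at least one of them. Then*
$$\mu_\lambda\le e^{-\kappa|S|}\dim V.$$

The second is that the sector avoids a local pattern in many places. Let $K_0$ be a Krylov subspace of a box $B$. We say that $K_0$ *occurs in $K$ at $B+v$* if $K$, restricted to $\mathfrak g_{B+v}$, contains a copy of the translate of $K_0$.

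**Lemma 5.** *If $K_0$ fails to occur in $K_\lambda$ at $u$ pairwise disjoint translates of $B$ inside the system, then $\mu_\lambda\le\exp(-u\,d^{-|B|})$.*

Suppose the Lie algebra is small and the model is not free-fermionic, and take a pattern $K_0$ with a factor of very large $\rho$. A sector that mostly avoids this pattern is rare by Lemma 5. A sector that contains it often has many generators driving heavy factors, by Lemma 2. Those factors are small by Lemma 3, so this sector is rare by Lemma 4. Making this quantitative gives our main theorem.

**Theorem 1 (Fragmentation is necessary).** *Every model, in any lattice dimension, satisfies at least one of the following.*

1. *There is $c>0$ such that $\dim\mathfrak g_L\ge e^{cL}$ for infinitely many $L$.*
2. *The model is free-fermionic.*
3. *The model is strongly fragmented.*

*In particular, a model with $\dim\mathfrak g_L=\operatorname{poly}(L)$ is free-fermionic or strongly fragmented.*

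**Remark.** For $D\ge2$, the exponent $L$ in the first alternative cannot be replaced by $L^D$. A stack of decoupled universal qubit chains has one sector and violates (1), yet $\dim\mathfrak g_L=L^{D-1}(4^L-1)$.

### 3.3 A Trade-off for Individual Sectors

A learning task may only need the algebra to be small on the sector containing the data. For chains, we can constrain each sector separately, at every system size.

Let $D=1$. The *span* of a factor is the smallest interval containing the positions of all generators that drive it. A factor *covers* an interval $I$ if it is heavy and its span contains $I$. The next lemma provides a local pattern inside which long heavy factors cannot end.

**Lemma 6.** *Suppose a chain is not free-fermionic. Then there are an interval $I$ of length $\ell\ge R$, a box $B$, and a Krylov subspace $K_0$ of $B$ such that, whenever $K_0$ occurs in a Krylov subspace $K$ at $B+v$:*

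(a) *some factor of $K$ covers $I+v$;*

(b) *every factor of $K$ that covers $I+v$ also covers $I+v+\ell$.*

In a sector of large relative dimension this pattern is missing in only a few places, so a few heavy factors cover most of the chain. Lemma 4 then forces one of them to be large.

**Theorem 2 (Sector trade-off).** *For every chain that is not free-fermionic there is $c>0$ such that, for all $L$ and all sectors $\lambda$,*
$$\ln\!\big(2+\dim\mathfrak g^\lambda\big)\cdot\ln\frac2{\mu_\lambda}\ \ge\ cL.$$

Thus $\dim\mathfrak g^\lambda=\operatorname{poly}(L)$ forces $\mu_\lambda\le e^{-\Omega(L/\log L)}$. The two theorems also give a growth gap for models with few sectors.

**Corollary 1.** *If $\Lambda=\operatorname{poly}(L)$, then either $\dim\mathfrak g_L=O(\Lambda L^{2D})$, or $\dim\mathfrak g_L\ge e^{cL}$ for some $c>0$ and infinitely many $L$. For a chain with $\Lambda=O(1)$, either $\dim\mathfrak g_L=O(L^2)$ or $\dim\mathfrak g_L=e^{\Omega(L)}$ for all large $L$.*

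*Proof.* In the free-fermionic case, sum (1) over the sectors. Otherwise, some sector has $\mu_\lambda\ge1/\Lambda$, and Theorems 1 and 2 apply. ∎

### 3.4 Sharpness

Universal gates satisfy only the first alternative of Theorem 1, and matchgates only the second. We now show that the third also occurs alone.

Label the local basis by $1,\dots,d$. The *monotone chain* has the three-site generators
$$|a\,b\,c\rangle\langle a\,b'\,c|+|a\,b'\,c\rangle\langle a\,b\,c|,\qquad a\le b\le b'\le c.$$
A letter may change as long as the three letters stay in nondecreasing order. The choice $b=b'$ gives diagonal interactions.

**Theorem 3.** *For every $d\ge2$, the monotone chain has $\dim\mathfrak g_L=\Theta(L^{2d})$ on the full Hilbert space. For $d\ge3$ it is not free-fermionic.*

The product form of Theorem 2 is also optimal up to a logarithm.

**Proposition 1.** *There is a chain that is not free-fermionic and that, whenever $L=b(2n+1)$ with integers $b,n\ge1$, has a sector with*
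$$\dim\mathfrak g^\lambda\le b\,16^{2n+1},\qquad\ln(2/\mu_\lambda)=O\big(b\ln(2n)\big).$$

For $n\ge\ln L$, the product in Theorem 2 is then $O(L\ln(2n))$. Taking $n=\Theta(\log L)$ gives a polynomial-dimensional algebra on a sector with $\mu_\lambda\ge e^{-O(L\log\log L/\log L)}$.

## 4 Applications

Theorem 2 turns information about small fragments into information about large ones. Suppose the gates of a chain generate $\mathfrak{su}(K_\lambda)$ on a sequence of Krylov subspaces with $\dim K_\lambda/L\to\infty$. A fully controllable pair of mobile particles is enough. By (1), the chain is not free-fermionic. Every sector of inverse-polynomial relative dimension therefore carries a Lie algebra of dimension $e^{\Omega(L/\log L)}$. So a QNN that fully scrambles such fragments, as one would like for fragment classification, cannot also have a small algebra on the large sectors.

Theorem 3 supplies a local, interacting ansatz whose Lie algebra is polynomial with no restriction on the input state. Its quantum Fisher information has rank $O(L^{2d})$ at every depth and for every input. This includes inputs in exponentially large Krylov subspaces, such as the one containing $|112\,112\cdots112\rangle$. By Theorem 1, every other translation-invariant local gate set with a polynomial algebra must either be free-fermionic or fragment as this one does.

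## 5 Conclusion

We have shown that translation-invariant local gates can generate a polynomial-dimensional Lie algebra only through free fermions or strong fragmentation, and that both mechanisms occur. These results concern the algebra itself. A large algebra need not give a barren plateau for every loss function, and we do not claim that the fermionic embedding can be computed efficiently. We also leave open whether the first alternative of Theorem 1 can always be strengthened to hold for all large $L$.

**AI use statement.** This paper, including its proofs, was produced by an AI model.

## A Formal Proofs of the Main Results

We write $\tau$ for the normalized trace on $\mathcal H$. It is multiplicative on operators with disjoint supports. Recall also that a nontrivial representation of a simple Lie algebra is faithful. Lemma 3 is proved in Appendix B, and the examples are treated in Appendix C.

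**Proof of Lemma 1.** (a) Up to a shift, the spectrum of $h$ on $K$ is the sumset of its spectra on the factors. It has at most $q$ elements. On a driven factor, $h^V$ is nonzero and traceless, so it has at least two eigenvalues. Both claims follow from the inequality $|X+Y|\ge|X|+|Y|-1$ for nonempty finite sets of reals.

(b) The components of the driving generators generate $\mathfrak s$. Suppose these generators split into two nonempty classes with no overlap between the classes. The classes then generate commuting nonzero subalgebras whose sum is $\mathfrak s$. Both are ideals, so both equal $\mathfrak s$, and $\mathfrak s$ is abelian. This is a contradiction.

A connected family of $r$ supports fits in a cube of side $Rr$. Hence $\mathfrak s$ is a quotient of a subalgebra of a translate of $\mathfrak g_{Rr}$. ∎

**Proof of Lemma 2.** Let $W$ be a nontrivial irreducible representation of $\mathfrak s$. Through the projection onto $\mathfrak s$, it is a unitary representation of $\mathfrak g_B$ on which $\mathfrak s_0$ acts nontrivially. It therefore contains a subrepresentation $W_0\otimes W_1$, where $W_0$ is a nontrivial irreducible representation of $\mathfrak s_0$ and the complementary ideal of $\mathfrak g_B$ acts on $W_1$.

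On this subspace $h$ acts as $h^{W_0}\otimes1+1\otimes h_1$. Let $w$ be an eigenvector of $h_1$ with eigenvalue $c_1$. Restricting to $W_0\otimes w$ gives, for every real $c$,
$$\operatorname{rank}(h^W-c)\ge\operatorname{rank}(h^{W_0}+c_1-c)\ge\rho_{\mathfrak s_0}(h).\qquad∎$$

**Proof of Lemma 4.** The space $V$ is irreducible, and $h^V$ is nonscalar for $h\in S$. By Schur's lemma, each $h\in S$ has a partner generator $h'$ with $[h^V,h'^V]\ne0$. In particular, the supports of $h$ and $h'$ overlap.

Let $\Delta$ bound the number of generators overlapping a given one, including itself. The support of a pair $(h,h')$ meets those of at most $\Delta^3$ such pairs. We can thus greedily select $u\ge|S|/\Delta^3$ pairs $(h_j,h_j')$ with pairwise disjoint supports.

Put $y_j=\mathrm i[h_j,h_j']$, and let $P_j\in\mathcal A_L$ be the spectral projector of $y_j$ for its largest eigenvalue on $\mathcal H$. The $P_j$ commute, and $\tau(P_j)\ge q^{-2}$.

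Suppose a nonzero $\psi\in K_\lambda$ satisfies $P_j\psi=\psi$ for all $j$ in a set $Z$. We claim that
$$\dim V\ge2^{|Z|}.\tag{2}$$
Write $K_\lambda=V\otimes V'$, so that $y_j$ acts as $y_j^V\otimes1+1\otimes y_j^{V'}$. A top eigenvector of this sum is a top eigenvector of $y_j^V\otimes1$. The top eigenvalue of $y_j^V$ is positive, because $y_j^V$ is nonzero and traceless. Hence $\prod_{j\in Z}y_j^V\ne0$.

Let $\mathcal B_j$ be the unital $*$-algebra generated by $h_j^V$ and $h_j'^V$. These algebras commute with one another. So $V$ is a direct sum of tensor products $\bigotimes_{j\in Z}U_j$, with $U_j$ irreducible for $\mathcal B_j$. On some summand the product of the $y_j^V$ is nonzero. Each $U_j$ in that summand carries a nonzero commutator, so it has dimension at least two. This proves (2).

By (2), the positive operator $\prod_j(1-P_j/2)\in\mathcal A_L$ is at least $1/\dim V$ on $K_\lambda$, and hence on the whole sector. Taking traces,
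$$\frac{\mu_\lambda}{\dim V}\le\prod_{j=1}^u\Big(1-\frac{\tau(P_j)}2\Big)\le e^{-u/(2q^2)}.$$
The lemma follows with $\kappa=1/(2q^2\Delta^3)$. ∎

**Proof of Lemma 5.** Let $F_v\in\mathcal A_{B+v}$ be the central projector onto the sector of the translate of $K_0$. It satisfies $\tau(F_v)\ge d^{-|B|}$. If $K_0$ does not occur at $B+v$, then $F_v$ annihilates $K_\lambda$, and hence the whole sector. The sector thus lies in the range of $\prod_v(1-F_v)$, which has normalized trace at most $(1-d^{-|B|})^u$. ∎

**Proof of Theorem 1.** Assume that the first two alternatives fail, and put $\eta=\kappa/(2q^2)$. Since the first fails, there is $r_0$ such that $\dim\mathfrak g_{Rr}\le e^{\eta r}$ for all $r\ge r_0$. Call an ideal, and its factors, *very heavy* if
$$\rho(\mathfrak s)>\max(\rho_0,\dim\mathfrak g_{Rr_0}).$$

Let $V_\alpha$ be a very heavy factor with ideal $\mathfrak s$, driven by $r_\alpha$ generators. Since $\rho(\mathfrak s)\le\dim\mathfrak s$, Lemma 1(b) gives $r_\alpha>r_0$. Lemmas 3(a) and 1(b) then give
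$$\dim V_\alpha\le e^{q\eta r_\alpha}.\tag{3}$$

Since the second alternative fails, Lemma 3(b) provides a cube $B$, of side $L_0$, with a very heavy ideal $\mathfrak s_0$. Fix a Krylov subspace $K_0$ of $B$ on which $\mathfrak s_0$ acts nontrivially.

Pack $J=\lfloor L/L_0\rfloor^D$ disjoint translates of $B$ into the system, and fix any sector $\lambda$. If $K_0$ fails to occur in $K_\lambda$ at half or more of these translates, then Lemma 5 gives
$$\mu_\lambda\le\exp(-Jd^{-|B|}/2).$$

Otherwise $K_0$ occurs at $J/2$ or more of them. At each of these, the translate of $\mathfrak s_0$ acts nontrivially on $K_\lambda$. Being simple, it has no component in the center of $\mathfrak g_L$, so it projects nontrivially onto the ideal of some factor. By Lemma 2, that factor is very heavy and is driven by a generator of that translate.

Let $V$ be the tensor product of all very heavy factors of $K_\lambda$, and let $S$ be the set of generators driving them. We have just shown that $|S|\ge J/2$. Lemma 1(a) gives $\sum_\alpha r_\alpha\le q|S|$, so by (3),
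$$\dim V\le e^{q^2\eta|S|}=e^{\kappa|S|/2}.$$
Lemma 4 now yields $\mu_\lambda\le e^{-\kappa|S|/2}\le e^{-\kappa J/4}$.

In both cases $\mu_\lambda\le e^{-\Omega(L^D)}$, uniformly in $\lambda$. ∎

**Proof of Lemma 6.** The *width* $\operatorname{wd}$ of a Hermitian operator is its largest eigenvalue minus its smallest. If $V$ is a tensor product of factors of a Krylov subspace, then $\operatorname{wd}(h^V)$ is the sum of the widths on those factors. It is also a difference of two eigenvalues of $h$. These widths therefore take finitely many values, and the nonzero values are at least some $\gamma>0$.

For a Krylov subspace $K$ of any box and a nonempty interval $X$, let $V(K,X)$ be the tensor product of the factors covering $X$. Define
$$\Phi(K,X)=\sum_{h\text{ with position in }X}\operatorname{wd}\big(h^{V(K,X)}\big),$$
with $\Phi=0$ if no factor covers $X$. Let $M(n)$ be the maximum of $\Phi(K,X)$ over all boxes, all $K$, and all $X$ of length $n$. The maximum is attained, since only finitely many values occur.

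*Step 1: $M(n)>0$ for all $n$.* By Lemma 3(b), $\rho$ is unbounded, so there are heavy ideals of arbitrarily large dimension. By Lemma 1(b), they are driven by arbitrarily many generators, so their factors have arbitrarily long spans. By the connectedness in Lemma 1(b), any $R$ consecutive positions in a span include the position of a driving generator. A factor covering $X$ therefore contributes at least $\gamma\lfloor|X|/R\rfloor$ to $\Phi(K,X)$. It also contributes a positive amount whenever $X$ begins at the left end of its span.

*Step 2: splitting an interval.* Let $X$ be the union of adjacent intervals $X_1$ and $X_2$. A factor covering $X$ covers both parts, so
$$\Phi(K,X_1)+\Phi(K,X_2)\ge\Phi(K,X).$$
If some factor covers $X_1$ but not $X$, it contributes only to the left side, and so
$$\Phi(K,X_1)+\Phi(K,X_2)\ge\Phi(K,X)+\gamma\lfloor|X_1|/R\rfloor.\tag{4}$$
The first inequality shows that $M$ is subadditive. By Fekete's lemma, $M(n)/n$ converges, so $2M(n)-M(2n)=o(n)$. Fix $\ell\ge R$ with
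$$2M(\ell)-M(2\ell)<\gamma\lfloor\ell/R\rfloor.\tag{5}$$
Choose $B$, $K_0$ and an interval $X=I\cup(I+\ell)$ of length $2\ell$ with $\Phi(K_0,X)=M(2\ell)$.

*Step 3: enlarging the system.* Suppose $K_0$ occurs in $K$ at $B+v$. After translating, we may take $v=0$. We claim that $\Phi(K,X)\ge M(2\ell)$.

Put $W=V(K_0,X)$, and let $\mathfrak t\subseteq\mathfrak g_B$ be the sum of the ideals of its factors. Write $K=V\otimes V'$ with $V=V(K,X)$. By Lemma 2, any factor of $K$ on which $\mathfrak t$ acts nontrivially is heavy and has a span containing $X$. So $\mathfrak t$ acts trivially on $V'$.

The irreducible $\mathfrak t$-representation $W$ appears in $K$, and therefore it appears in $V$. As a representation of $\mathfrak g_B$, the space $V$ then contains some $W\otimes W'$, on which each generator $h$ of $B$ acts as $h^W\otimes1+1\otimes h'$. Hence $\operatorname{wd}(h^V)\ge\operatorname{wd}(h^W)$. Summing over $h$ proves the claim.

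*Step 4: conclusion.* Since $\Phi(K,X)\ge M(2\ell)>0$, some factor of $K$ covers $X$, which gives (a). If a factor covered $I$ but not $I+\ell$, then (4) would give $2M(\ell)\ge M(2\ell)+\gamma\lfloor\ell/R\rfloor$. This contradicts (5), which proves (b). ∎

**Proof of Theorem 2.** The left side of the claimed inequality is at least $(\ln2)^2$, so it suffices to treat large $L$. Take $I,\ell,B,K_0$ from Lemma 6. The integers $j$ with $B+j\ell\subseteq\{1,\dots,L\}$ form an interval of size $J\ge L/(2\ell)$.

Call such a $j$ *good* if $K_0$ occurs in $K_\lambda$ at $B+j\ell$, and let $b$ be the number of indices that are not good. At least $b/|B|$ of those indices are congruent modulo $|B|$, and their boxes are pairwise disjoint. Lemma 5 gives
$$b\le|B|\,d^{|B|}\ln(1/\mu_\lambda).\tag{6}$$

The good indices form at most $b+1$ maximal runs. For each run, Lemma 6(a) gives a factor covering $I+j\ell$ at its first index $j$. Repeated use of Lemma 6(b) shows that the same factor covers $I+j\ell$ for every $j$ in the run.

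Let $V$ be the tensor product of the distinct factors chosen in this way, and let $S$ be the set of generators driving them. Since $\ell\ge R$, each good $j$ supplies a member of $S$ with position in $I+j\ell$. Thus $|S|\ge J-b$.

Put $G=2+\dim\mathfrak g^\lambda$. The ideal of each factor embeds in $\mathfrak g^\lambda$, so Lemma 3(a) gives $\dim V\le G^{q(b+1)}$. By Lemma 4,
$$\kappa J\le\kappa b+\ln(1/\mu_\lambda)+q(b+1)\ln G.$$
This also holds if there is no good index, since then $J=b$. By (6) and $\ln G\ge\ln2$, the right side is $O\big(\ln(2/\mu_\lambda)\ln G\big)$. The left side is $\Omega(L)$. ∎

## B Details on the Representation-Theoretic Bounds

The argument below counts eigenvalues along root strings. For a single root it appears in Larsen et al. (2005, Proposition 2.4). We apply it to several roots at once.

**Proof of Lemma 3.** Let $V$ be a factor with ideal $\mathfrak s$ and highest weight $\omega$. Let $x\in\mathrm i\mathfrak s$ be the component of a driving generator. Conjugation changes neither spectra nor ranks, so when computing these we may take $x$ in the dominant Weyl chamber.

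*Root strings.* Let $\beta_1,\dots,\beta_t$ be distinct positive roots with $\beta_j(x)>0$, such that no $\beta_i\pm\beta_j$ is a root. The associated copies $\mathfrak l_j$ of $\mathfrak{sl}_2$ commute. Put $a_j=\langle\omega,\beta_j^\vee\rangle$.

Starting from a highest weight vector, apply the first lowering operator $a_1$ times, then the second $a_2$ times, and so on. All the resulting vectors are nonzero, and their $x$-eigenvalues strictly decrease. By Lemma 1(a),
$$a_1+\dots+a_t\le q-1.\tag{7}$$

The highest root is positive on $x$, and its coroot pairs to at least one with each fundamental weight. Applying (7) to this root alone shows that $\omega$ is a sum of at most $q-1$ fundamental weights. Thus $V$ embeds in a tensor product of at most $q-1$ fundamental representations.

*Classical algebras.* Suppose $\mathfrak s$ is classical, with defining representation $E$. We use standard coordinates and choose the following roots.

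- For $\mathfrak{su}(N)$, dominance means $x_1\ge\dots\ge x_N$. Take $\beta_j=e_j-e_{N+1-j}$ for $2j\le N$, so that $a_j=\omega_j-\omega_{N+1-j}$.
- For an orthogonal or symplectic algebra of rank $n$, dominance implies $x_1\ge\dots\ge x_{n-1}\ge|x_n|$. Take $\beta_j=e_{2j-1}+e_{2j}$ for $2j\le n-1$, so that $a_j=\omega_{2j-1}+\omega_{2j}$.

In both cases no $\beta_i\pm\beta_j$ is a root, and the sequences $\beta_j(x)$ and $a_j$ are nonnegative and nonincreasing. Let $t$ be the number of $j$ with $\beta_j(x)>0$. We claim that for some real $c$, with $c=0$ outside the unitary case,
$$t\le\rho_{\mathfrak s}(x)\le\operatorname{rank}(x^E-c)\le4t+4.\tag{8}$$

The middle inequality holds by definition. For the last, first suppose $\beta_{t+1}$ exists, so that it vanishes on $x$. In the unitary case this gives $x_{t+1}=\dots=x_{N-t}$, and the rank is at most $2t$ when $c=x_{t+1}$. In the other cases $x_i=0$ for $i>2t$, and the rank is at most $4t$. If $\beta_{t+1}$ does not exist, then $N\le2t+1$ or $n\le2t+2$, and the bound is immediate.

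For the first inequality, write $x=\sum_{j\le t}\frac12\beta_j(x)\beta_j^\vee+z$, where $z$ commutes with $\mathfrak l_1,\dots,\mathfrak l_t$. Decompose any nontrivial irreducible representation $W$ of $\mathfrak s$ into irreducibles under $z$ and these $\mathfrak l_j$. On a summand where $u$ of the $\mathfrak l_j$ act nontrivially, $x$ has at least $u+1$ distinct eigenvalues. So $x-c'$ has rank at least $u$ there, for every $c'$. Each $\mathfrak l_j$ acts nontrivially on some summand, so $\operatorname{rank}(x^W-c')\ge t$. This proves (8).

*Part (a).* Exceptional algebras have dimension at most $248$, so a heavy ideal is classical. Since $\rho(\mathfrak s)>4q$, (8) gives a generator with $t\ge q$. The $a_j$ are nonincreasing nonnegative integers, so (7) forces $a_q=0$.

In the unitary case, shift the coordinates of $\omega$ so that $\omega_q=\dots=\omega_{N+1-q}=0$. In the other cases $\omega_i=0$ for all $i\ge2q-1$. Either way, the coordinates are integers and
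$$\sum_i|\omega_i|=\sum_{j<q}a_j\le q-1.$$
So $\omega$ is a sum of highest weights of exterior powers of $E$ and $E^*$, of total degree at most $q-1$. Hence $V$ embeds in a tensor product of at most $q-1$ copies of $E$ and $E^*$. Since $\dim E\le\dim\mathfrak s$, part (a) follows.

*Part (b).* Suppose $\rho(\mathfrak s)\le\bar\rho$ for all ideals. A tensor product of Fock spaces is a Fock space, and quadratic operators on its tensor factors remain quadratic. By Lemma 1(a), it is therefore enough to embed each factor $V$ in a Fock space so that every element $x$ as above acts through boundedly many Majorana operators.

If $\mathfrak s$ is exceptional, the bound on $\omega$ leaves finitely many possibilities for $V$. We realize $V$ as the one-particle subspace of $\dim V$ fermionic modes.

If $\mathfrak s$ is classical, it is enough to treat fundamental representations, and (8) gives $\operatorname{rank}(x^E-c)\le4\bar\rho+4$. Each fundamental representation lies in some $\bigwedge^kE$ or is a spin or half-spin representation.

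- The space $\bigwedge^kE$ is the $k$-particle subspace of the Fock space over $E$. On it, $x$ acts as $kc+\sum_i\epsilon_if_i^\dagger f_i$, where the $\epsilon_i$ are the nonzero eigenvalues of $x^E-c$ and the $f_i$ are the corresponding modes. This uses at most $8\bar\rho+8$ Majorana operators.
- A spin or half-spin representation lies in a Fock space. Putting the real antisymmetric matrix $\mathrm ix^E$ in normal form shows that $x$ acts as a quadratic form in $\operatorname{rank}(x^E)\le4\bar\rho+4$ Majorana operators.

The embeddings do not depend on $x$, and all bounds depend only on $q$ and $\bar\rho$. This verifies Definition 2. ∎

## C Examples

**Proof of Theorem 3.** Call a maximal interval on which a basis word is nondecreasing a *run*. A generator annihilates a word unless its support lies inside a run. When it acts, it preserves all runs, together with their first and last letters.

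*Upper bound.* Let $u,v$ be nondecreasing words on an interval $I$ with the same first letter and the same last letter. Let $E^I_{uv}$ replace $v$ by $u$ in any word where $I$ is a run with content $v$, and annihilate all other words.

For fixed $I$, the span of these operators is closed under multiplication. Operators belonging to distinct intervals commute: they preserve the decomposition into runs, and either cannot both act or rewrite different runs. The span of all $E^I_{uv}$ is therefore a Lie algebra, and it contains every generator. There are at most $L^2$ intervals, each with at most $(L+1)^{d-1}$ nondecreasing words. Hence $\dim\mathfrak g_L=O(L^{2d})$.

*Lower bound.* For $|I|\ge3$, let $K_I$ be the span of the words that equal $d$ to the left of $I$, equal $1$ to the right of $I$, and are nondecreasing on $I$ with first letter $1$ and last letter $d$. This subspace is invariant, and
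$$\dim K_I=\binom{|I|+d-3}{d-1}.$$
Generators not supported inside $I$ act on it as scalars.

The diagonal generators distinguish the basis words of $K_I$. The off-diagonal generators connect them, because the interior letters can be lowered to $1$ from left to right. So $K_I$ is irreducible. Moreover, on any three consecutive sites of $I$, the operator $|1\,1\,d\rangle\langle1\,1\,d|$ restricts to a rank-one projector on $K_I$.

Let $\mathfrak k$ be the complexified image of $\mathfrak g_L$ on $K_I$. It is closed under adjoints, and it contains $\operatorname{End}(W)$ for a one-dimensional subspace $W$. Suppose it contains $\operatorname{End}(W)$ for some nonzero proper subspace $W$, with projector $P$.

Decomposing under $\operatorname{ad}P$ shows that $PX(1-P)\in\mathfrak k$ for all $X\in\mathfrak k$. By irreducibility, one such operator $Y$ is nonzero. For $A\in\operatorname{End}(W)$ we have $[A,Y]=AY$. Hence there is a nonzero $\phi\perp W$ with $|w\rangle\langle\phi|\in\mathfrak k$ for all $w\in W$. Adjoints and commutators then give $\operatorname{End}(W\oplus\mathbb C\phi)\subseteq\mathfrak k$. By induction, $\mathfrak k=\operatorname{End}(K_I)$.

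Thus $\mathfrak g_L$ has a simple ideal isomorphic to $\mathfrak{su}(K_I)$. The supports of its driving generators are exactly the three-site windows inside $I$, so distinct intervals give distinct ideals. There are $\Omega(L^2)$ intervals of length at least $L/2$, and each contributes $\Omega(L^{2d-2})$ dimensions. This gives $\dim\mathfrak g_L=\Omega(L^{2d})$.

For $d\ge3$, the algebra on $K_{\{1,\dots,L\}}$ has dimension $\Omega(L^4)$, which violates (1). ∎

**Proof of Proposition 1.** Each site carries a control qubit and a data qubit. The generators are the following operators, placed in every possible way inside a three-site window:

- $|110\rangle\langle101|+|101\rangle\langle110|$ on three consecutive controls, which is the move of the particle-conserving East model (Brighi et al., 2023);
- $|1\rangle\langle1|$ on one control;
- the Pauli operators on one data qubit;
- $|00\rangle\langle00|\otimes Z\otimes Z$ on the controls and data of two adjacent sites.

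When all controls are $0$, the gates generate $\mathfrak{su}(2^L)$ on the data. By (1), the model is not free-fermionic.

Now consider control strings made of $b$ blocks, each a Dyck word of length $2n$ followed by one extra $0$. Here $1$ is an opening bracket and $0$ a closing bracket. Let $K$ be spanned by these strings, with arbitrary data.

Each extra $0$ is preceded by a $0$, so no window containing it reads $110$ or $101$. Inside a block, the move preserves Dyck words. So $K$ is invariant. Repeatedly replacing $110$ by $101$ takes any Dyck word to $(10)^n$. Together with the one-site generators, this shows that $K$ is irreducible.

The controls on a bond between two blocks always read $01$. On $K$, each generator therefore acts within a single block, and $\dim\mathfrak g^\lambda\le b\,16^{2n+1}$.

Finally, there are $\frac1{n+1}\binom{2n}n\ge\frac{4^n}{(n+1)(2n+1)}$ Dyck words of length $2n$. Hence
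$$\mu_\lambda\ge\frac{\dim K}{4^L}\ge\big(2(n+1)(2n+1)\big)^{-b},$$
which gives the stated bound on $\ln(2/\mu_\lambda)$. ∎
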